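# Global convergence and plateau length in two-layer perceptrons with multiple output units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshida, Karakida, Okada and Amari found, for networks with two hidden units, that multiple output units can remove the plateau of on-line learning. We determine the global dynamics behind this observation for any number $K$ of error-function units. The teacher is homogeneous in an algebraic sense that includes the standard models and allows correlated hidden units. The student has the same width and starts with the teacher's second layer, while its first layer may have zero overlap with the teacher. From zero overlap, we prove that the gradient flow recovers the teacher if and only if the output weight vectors are pairwise non-parallel. Otherwise it converges to an explicit point of the singular region. In particular, two outputs suffice at every width. When the output weights form an incoherent tight frame in $O\ll K$ dimensions, we also obtain the plateau length. The plateau ends abruptly at a time proportional to $K/O$, with a constant given by a zero of a Bessel function.

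Keywords: neural network, plateau, singular region, global convergence, association scheme

## 1. Introduction

A two-layer network trained by gradient descent often spends a long time at nearly constant loss before its hidden units specialize. Statistical mechanics describes this plateau by differential equations for the overlaps between a student and a teacher [1–3], and these equations have since been justified rigorously [4]. Fukumizu and Amari [5] traced plateaus to singular regions, where hidden units coincide.

Amari *et al* [6] suggested that this obstruction is weaker when there are several outputs. Yoshida *et al* [7] derived the order-parameter equations for that case and integrated them for two hidden units. They saw the plateau shrink as the angle between the two output weight vectors grew, and they proved that an orthogonal pair stays orthogonal. Their work leaves open whether distinct output vectors guarantee that the teacher is reached, how many outputs a wide network needs, and how the plateau depends on that number.

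These are questions about global convergence at equal widths, where few results exist. Saad and Solla [2] analysed the sigmoidal equations near their fixed points. For one output and ReLU units, Tian [8] proved convergence for an orthonormal teacher and a fixed second layer, from a two-parameter family of initial states already biased towards the teacher. Li *et al* [9] treated two ReLU units, while larger ReLU networks can have spurious local minima [10]. The global results of [11, 12] use even activations and a student wider than the teacher. Recent statistical mechanical studies estimate specialization times at extensive width [13] and examine an auxiliary output [14]. We know of no earlier proof that the sigmoidal equations reach the teacher at general equal width.

We give such a proof for homogeneous teachers, with the second layer either fixed or trained. First, we show that the dynamics preserves a cone of positive semidefinite matrices, on which the loss has an expansion with nonnegative weights. Second, we use this expansion to identify the limit of the dynamics (theorem 1). No large-width or small-initialization limit is needed here. Third, we compute the plateau length for wide networks (theorem 2).

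Several ingredients are borrowed. Reduction by symmetry appears in [2, 7, 8], and the expansion of the loss in tensor powers in [15]. The nonnegativity we use is the Krein condition for association schemes [16]. Our treatment of fixed points resembles the entropy argument of mass-action kinetics [17], and the bound on the second layer adapts the gradient-inequality method of [18, 19].

## 2. Model

The input $\xi\in\mathbb R^N$ is standard Gaussian, and $g(u)=\operatorname{erf}(u/\sqrt2)$. The student and the teacher are

$$f(\xi)=\sum_{i=1}^K w_i\,g(J_i\cdot\xi),\qquad f_*(\xi)=\sum_{n=1}^K v_n\,g(B_n\cdot\xi),\qquad w_i,v_n\in\mathbb R^O .$$

The generalization loss is $\varepsilon_g=\frac12\mathbb E|f-f_*|^2$. As in [7], the order parameters are

$$Q_{ij}=J_i\cdot J_j,\quad R_{in}=J_i\cdot B_n,\quad T_{nm}=B_n\cdot B_m,$$
$$D_{ij}=w_i\cdot w_j,\quad E_{in}=w_i\cdot v_n,\quad F_{nm}=v_n\cdot v_m .$$

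Put $L=\frac\pi2\varepsilon_g$. We study

$$\dot J_i=-\partial L/\partial J_i,\qquad \dot w_i=-\kappa\,\partial L/\partial w_i,\qquad \kappa\ge0. \tag{1}$$

For $\kappa=1$, the order parameters of (1) obey equations (3) and (6) of [7] in the limit of small learning rate $\eta/N$. Time $t$ corresponds to $\pi Nt/(2\eta)$ examples. For finite $\eta$, the *full equations* of [7] add to $\dot Q_{ij}$ the term

$$\tfrac\pi2\eta\,\mathbb E[d_id_j],\qquad d_i=g'(J_i\cdot\xi)\,w_i\cdot(f_*-f). \tag{2}$$

The case $\kappa=0$ is the soft committee machine with vector output.

Write $\circ$ for the entrywise product and $\succeq$ for the positive semidefinite order.

**Definition.** Let $\mathcal A$ be a linear space of symmetric $K\times K$ matrices, each with constant diagonal. Suppose that $I\in\mathcal A$, and that $XY$ and $X\circ Y\circ Z$ lie in $\mathcal A$ whenever $X,Y,Z$ do. The teacher is *homogeneous* if $T,F\in\mathcal A$ for such a space, with $T\succ0$ and $F\ne0$. An initial state is *admissible* if

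$$Q(0),R(0)\in\mathcal A,\qquad R(0)\succeq0,\qquad w_i(0)=v_i .$$

The *standard initial state* has $Q(0)=I$, $R(0)=0$ and $w_i(0)=v_i$. It describes a random first layer as $N\to\infty$, and is the state used in section 5 of [7].

Here are four examples.

1. $\mathcal A=\operatorname{span}\{I,\mathbf 1\mathbf 1^{\mathsf T}\}$. This covers the isotropic teacher of [2] and the teachers in section 5 of [7].
2. The Bose–Mesner algebra of any symmetric association scheme [16], such as the symmetric circulant matrices.
3. The matrices $X_{mn}=\phi(m-n)$ with $\phi$ even and $\phi(l+K)=-\phi(l)$. This covers the two-output teacher with
$$v_n=\big(\cos(\pi n/K),\ \sin(\pi n/K)\big). \tag{3}$$
4. $\mathcal A=\operatorname{span}\{I,F\}$, when the $v_n$ form an equiangular tight frame.

## 3. Dynamics of order parameters

For a vector $J$, put $\hat J=J/\sqrt{1+|J|^2}$. Let $k(u)=\arcsin u=\sum_{p\text{ odd}}c_pu^p$, where $c_1=1$ and all $c_p>0$. Then [1, 2]

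$$\mathbb E[g(J\cdot\xi)g(J'\cdot\xi)]=\tfrac2\pi k(\hat J\cdot\hat J').$$

Let $q,r,\tau$ be defined like $Q,R,T$, but from the hatted vectors. The functions $k$ and $k'$ act on matrices entrywise. With $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$,

$$2L=\langle D,k(q)\rangle-2\langle E,k(r)\rangle+\langle F,k(\tau)\rangle. \tag{4}$$

Stack the weight vectors as rows of $\hat J,\hat B,W,V$. Then

$$\nabla_{\hat J}L=H\hat J-S\hat B,\qquad H=D\circ k'(q),\qquad S=E\circ k'(r).$$

We may assume $N\ge2K$, by adding zero coordinates. An admissible state has the form

$$\hat J=x\hat B+zZ,\qquad W=yV,\qquad x,y,z\in\mathcal A,$$

with $x,z\succeq0$ and $y=I$. Here $Z$ has orthonormal rows that are orthogonal to all $B_n$. For any state of this form,

$$r=x\tau,\qquad q=x^2\tau+z^2,\qquad E=yF,\qquad D=y^2F.$$

Since $k$ is odd, $H,S,k(q),k(r)$ all lie in $\mathcal A$. Hence $\rho=q_{ii}$ and $\sigma=(Hq-Sr)_{ii}$ do not depend on $i$. The Jacobian of $J_i\mapsto\hat J_i$ is $\sqrt{1-\rho}\,(I-\hat J_i\hat J_i^{\mathsf T})$. It follows that (1) preserves this form, with $Z$ fixed and

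$$\begin{aligned}
\dot x&=(1-\rho)\,[S-Hx+(2-\rho)\sigma x],\\
\dot z&=(1-\rho)\,[-Hz+(2-\rho)\sigma z],\\
\dot y&=\kappa\,[k(r)-y\,k(q)].
\end{aligned}\tag{5}$$

In particular,

$$\dot\rho=-2(1-\rho)^3\sigma. \tag{6}$$

The solution exists for all time, because (1) is a gradient flow of a smooth nonnegative function.

Products in $\mathcal A$ are symmetric, so $\mathcal A$ is commutative. It is therefore spanned by orthogonal projections $\Pi_s$ with $\sum_s\Pi_s=I$. We call the indices $s$ *modes* and write $X=\sum_sX_s\Pi_s$. A mode $a$ with $F_a>0$ is an *output mode*.

Put $n_s=(x_s^2+z_s^2/\tau_s)^{1/2}$. For a word $\alpha=(s_0;s_1,\dots,s_p)$ with $p$ odd, define

$$\omega_\alpha=c_pF_{s_0}\tau_{s_1}\cdots\tau_{s_p}\langle\Pi_{s_0},\Pi_{s_1}\circ\cdots\circ\Pi_{s_p}\rangle,$$
$$\lambda_\alpha=y_{s_0}x_{s_1}\cdots x_{s_p},\qquad \nu_\alpha=y_{s_0}n_{s_1}\cdots n_{s_p}.$$

Expanding (4) gives

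$$2L=\sum_\alpha\omega_\alpha\big[(\lambda_\alpha-1)^2+(\nu_\alpha^2-\lambda_\alpha^2)\big]. \tag{7}$$

This power series converges absolutely for $\rho<1$. By the Schur product theorem, every $\omega_\alpha\ge0$. Moreover, $\sum_{ij}(\Pi_a)_{ij}^2(\Pi_s)_{ij}^2>0$, because both projections have positive diagonals. Thus

$$\omega_{(a;a)}>0,\qquad \omega_{(a;a,s,s)}>0\qquad\text{for every output mode $a$ and every mode $s$}. \tag{8}$$

## 4. Singular regions and global convergence

Since $g$ is odd, the student is in the singular region when $J_i=\pm J_j$ for some $i\ne j$. Call $i$ and $j$ *twins* if there is a sign $\chi_{ij}$ such that

$$v_i=\chi_{ij}v_j\qquad\text{and}\qquad R_{in}(0)=\chi_{ij}R_{jn}(0)\ \text{ for all }n.$$

This is an equivalence relation, and $[i]$ denotes the class of $i$. Twins turn out to be the only obstruction to learning.

**Theorem 1.** *Let the teacher be homogeneous, let the initial state be admissible, and let $\kappa\ge0$. Then the solution of (1) converges, with*

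$$w_i\to v_i,\qquad \hat J_i\to\frac1{|[i]|}\sum_{n\in[i]}\chi_{in}\hat B_n. \tag{9}$$

*If no two distinct units are twins, the student converges to the teacher exponentially fast. Otherwise the limit lies in the singular region and has positive loss.*

Exact symmetry and a vanishing learning rate are not needed for the positive conclusion.

**Corollary.** *Suppose that there are no distinct twins. Then $\varepsilon_g\to0$ exponentially under the full equations, for all sufficiently small $\eta$ and all teachers and initial states sufficiently close to the given ones. These need not be homogeneous or admissible, except that $W=V$ is required when $\kappa=0$.*

The proofs are in appendix A. Three special cases are worth stating.

- From the standard initial state, a homogeneous teacher is recovered exactly when its output vectors are pairwise non-parallel. In section 5 of [7], this gives convergence for every angle $0<\theta<\pi$.
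- The teacher (3) is recovered for every $K$ and every positive definite $T$ in its algebra. The number of outputs therefore need not grow with the width.
- Take one output, $v_n=1$ and $T=I$. From $R(0)=0$, equation (9) gives the symmetric fixed point of [2], with $Q_{ij}=1/(2K-1)$ and $R_{in}=1/\sqrt{K(2K-1)}$. From $R(0)=\epsilon I$, with $\epsilon>0$ arbitrarily small, the student reaches the teacher.

## 5. Cases for nearly orthogonal second layers

We next ask how long learning takes at large width. Consider a sequence of homogeneous teachers with $T=I$, whose output vectors form a tight frame:

$$|v_n|=1,\qquad\sum_nv_nv_n^{\mathsf T}=\frac KO\,I_O .$$

Put $\delta=O/K$ and $\mu=\max_{m\ne n}|v_m\cdot v_n|$. Then $P=\delta F$ is a projection of rank $O$. Let $j\approx1.0585$ be the first positive zero of the Bessel function $\mathrm J_{-3/4}$.

**Theorem 2.** *Assume that $\delta\to0$ and $\mu\log(1/\delta)\to0$. Fix $\kappa\in[0,1]$. If $\kappa>0$, assume also that there is only one output mode. From the standard initial state, for every fixed $\gamma>0$,*

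$$\frac1K\,\varepsilon_g\Big(t=\gamma\frac KO\Big)\longrightarrow
\begin{cases}\dfrac16-\dfrac1{2\pi},&\gamma<8j^2,\\[2mm] 0,&\gamma>8j^2 .\end{cases}$$

The proof is in appendix B. In the units of [7], the plateau ends after

$$(4\pi j^2+o(1))\,\frac{NK}{\eta\,O}\approx14.08\,\frac{NK}{\eta\,O}$$

examples, where the limits $N\to\infty$ and $\eta\to0$ are taken first. The constant does not depend on $\kappa$. The height per unit equals the known height for a wide committee with one output [2, 20]. Additional outputs thus shorten the plateau without lowering it.

The hypotheses cover a wide range of $O$. Let $K$ be a power of two, and take the $v_n$ to be the normalized columns of $O$ randomly chosen rows of the Walsh–Hadamard matrix. This teacher is homogeneous, by example 2 for the group $\mathbb Z_2^{\log_2K}$. Hoeffding's inequality gives $\mu\le C\sqrt{(\log K)/O}$ with high probability. So theorem 2 applies with $\kappa=0$ whenever $\log^3K\ll O\ll K$.

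For $0<\kappa\le1$, it applies to equiangular tight frames with $1\ll O\ll K$. These have one output mode, $\mu\le O^{-1/2}$ and $K\le O^2$. Examples with $K=m^3+1$ and $O=m^2-m+1$ exist for every odd prime power $m$ [21].

The mechanism is as follows. Fitting the linear part of the teacher gives each student unit an overlap of order $O/K$ with its own teacher unit. The cubic term of $k$ then amplifies this overlap through a Riccati equation, whose blow-up ends the plateau.

## 6. Conclusion

For homogeneous teachers of any width, multiple outputs prevent convergence to the singular region precisely when they distinguish the hidden units, and the student then reaches the teacher. Two outputs can be enough for this. For incoherent tight frames, the remaining plateau has length proportional to $K/O$.

The results concern the error-function activation and a second layer that starts at, or near, that of the teacher. They do not cover an independently drawn second layer or teachers far from homogeneous ones. Homogeneity keeps $x$ and $y$ symmetric, which is what makes positivity available. We also have no bound in terms of $K$ on the learning time for the two-output teacher (3).

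## Appendix A. Proof of global convergence

In this appendix, constants may depend on the teacher, the initial state and $\kappa$. We use the Schur product theorem throughout. Let

$$\mathcal K=\operatorname{span}\{e_i-\chi_{ij}e_j:\ i,j\text{ twins}\}.$$

**Lemma A.1.** *For all $t>0$, we have $x,z\succeq0$, $y\succ0$ and $\ker x=\mathcal K$.*

*Proof.* On the orthant $x_s,y_s,z_s\ge0$, we have $S\succeq E\succeq0$ and $k(r)\succeq r\succeq0$. By (5), the orthant is invariant. On bounded time intervals, each coordinate $\zeta$ satisfies $\dot\zeta\ge-C\zeta$, so a positive coordinate stays positive.

Let $u=e_i-\chi_{ij}e_j$ for twins $i,j$. Then $Fu=0$ and $x(0)u=0$. Whenever $xu=0$, columns $i$ and $j$ of both $E$ and $r$ agree up to the sign $\chi_{ij}$. As $k'$ is even, this gives $Su=0$. The subspace $\{xu=0\}$ is therefore invariant, and $\mathcal K\subset\ker x$.

Conversely, put $G=F+R(0)$. Since $S\succeq yF$, we have $x_s>0$ for $t>0$ whenever $G_s>0$. Hence, for every $t>0$ and every $m$, the matrix $S$ dominates a positive multiple of $F\circ(G/G_{11})^{\circ2m}$. Now $|G_{ij}|\le G_{11}$, with equality exactly for twins. As $m\to\infty$, these matrices converge to $\Delta\in\mathcal A$, where $\Delta_{ij}=F_{11}\chi_{ij}$ for twins and $\Delta_{ij}=0$ otherwise. Its kernel is $\mathcal K$. If $\Delta_s>0$, then $S_s>0$ for all $t>0$, and so $x_s>0$. ∎

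Call a mode *active* if $x_s>0$ for $t>0$. Output modes are active.

**Lemma A.2.** $\sup_t\rho(t)<1$.

*Proof.* Put $\mathcal N_p=\langle D,q^{\circ p}\rangle\ge0$ and $\mathcal G_p=\langle E,r^{\circ p}\rangle\ge0$. Let $\mathcal N=\sum c_p\mathcal N_p$, $\mathcal G=\sum c_p\mathcal G_p$ and $\mathcal T=\langle F,k(\tau)\rangle$. Then

$$2L=\mathcal N-2\mathcal G+\mathcal T,\qquad \mathcal G^2\le\mathcal N\mathcal T,\qquad K\sigma=\sum_p pc_p(\mathcal N_p-\mathcal G_p).$$

We prove three estimates.

(i) $\sum pc_p\mathcal G_p\le C\mathcal G$. The $d=K^2$ numbers $r_{in}^2$ lie in $[0,\tau_{11}]$, and $\tau_{11}<1$. Interpolate $u^m$ at these numbers, with multiplicity, by a polynomial of degree less than $d$. Newton's formula and the mean value theorem for divided differences bound its coefficients by $C(m+1)^d\tau_{11}^m$. Therefore

$$\mathcal G_{2m+1}\le C(m+1)^d\tau_{11}^m\sum_{l<d}\mathcal G_{2l+1}\le C'(m+1)^d\tau_{11}^m\,\mathcal G .$$

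Summation gives (i).

(ii) $\mathcal N\le o(1)\sum pc_p\mathcal N_p$ as $\rho\to1$. For $m\ge1$, the row sums of $q^{\circ2m}$ are the diagonal entries of $q^{\circ(2m-1)}q\in\mathcal A$. They are thus equal, and each is at least $\rho^{2m}$. Since $q^{\circ2m}\succeq0$, we obtain $q^{\circ2m}\succeq\rho^{2m}\mathbf 1\mathbf 1^{\mathsf T}/K$. Pairing with $D\circ q^{\circ p}$ gives

$$\mathcal N_{p+2m}\ge\rho^{2m}\mathcal N_p/K .$$

Because $\sum pc_p=\infty$, each fixed $\mathcal N_p$ is at most $o(1)\sum p'c_{p'}\mathcal N_{p'}$. The terms of $\mathcal N$ with $p>p_0$ total at most $p_0^{-1}\sum pc_p\mathcal N_p$. This proves (ii).

(iii) $\mathcal G\le C\mathcal N$ for large $t$. If $2L\ge\mathcal T$ at all times, then $2\mathcal G\le\mathcal N$. Otherwise, since $L$ decreases, eventually $\mathcal G\ge\epsilon$ for some $\epsilon>0$. Then $\mathcal G\le\mathcal N\mathcal T/\epsilon$.

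Together, these show that $\sigma\ge0$ when $t$ is large and $\rho$ is close to 1. The lemma follows from (6). ∎

**Lemma A.3.** *$W(t)$ is bounded.*

We use two facts about the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets [22, 23]. A definable family of nonempty sets admits a definable selection. A definable function of one variable $u$ either vanishes near $0^+$ or has there a convergent Puiseux expansion, with leading term $cu^e$ and $e$ rational.

*Proof.* We may assume $\kappa>0$. By (5), either $z_s\equiv0$ or

$$\frac{d}{dt}\frac{x_s}{z_s}=(1-\rho)\frac{S_s}{z_s}\ge0 .$$

Take as coordinates $X$ all the $x_s$ and $z_s$, and the $y_a$ of the output modes. For $t\ge1$, the orbit lies in a set

$$\Omega=\{X\ge0:\ \rho\le\rho_1,\ \ z_s\le Cx_s\text{ for active }s,\ \ x_s=0\text{ for inactive }s\},\qquad\rho_1<1.$$

The function $L$ is polynomial in $y$, with coefficients analytic on $\{\rho<1\}$. So $L$ and its gradient $\nabla L$ in these coordinates are definable on $\Omega$. Since $\rho\le\rho_1$, equation (1) gives $-\dot L\ge c\,|\dot X|\,|\nabla L|$.

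Let $\ell=\lim L(t)$. We may assume $L(t)>\ell$ for all $t$, as the orbit is otherwise eventually stationary. It suffices to find $\beta<1$ such that

$$(1+|y|)\,|\nabla L|\ge c\,(L-\ell)^\beta\qquad\text{on }\Omega\cap\{0<L-\ell<c\}. \tag{A.1}$$

Indeed, (A.1) bounds $|\frac d{dt}\log(1+|y|)|$ by the integrable function $-C\dot L(L-\ell)^{-\beta}$.

Suppose that (A.1) fails for every $\beta<1$. By the Puiseux expansion, the infimum of its left side over $\Omega\cap\{L=\ell+u\}$ is $\mathcal O(u)$. Hence there is a definable curve $X(u)\in\Omega$ with

$$L=\ell+u,\qquad(1+|y|)\,|\nabla L|\le Cu\qquad(u\to0^+).$$

Each coordinate $\zeta$ that does not vanish identically has a leading exponent $e(\zeta)$. Differentiating $L=\ell+u$ gives

$$u=\sum_\zeta\big(e(\zeta)+o(1)\big)\,\zeta\,\partial_\zeta L,\qquad\text{where }\zeta\,\partial_\zeta L=\mathcal O(u). \tag{A.2}$$

If the curve were bounded, each coordinate would have $e(\zeta)=0$ or would tend to zero. The right side would then be $o(u)$, which is impossible. So $|y|\to\infty$, and therefore $|\nabla L|=o(u)$. The terms of (A.2) that belong to $x$ and $z$ are then $o(u)$, and we may change their coefficients freely.

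Let $e_s$ be the exponent of $n_s$, with $e_s=0$ if $n_s\equiv0$. Give both $x_s$ and $z_s$ the coefficient $e_s$ if $s$ is active, and $e_s-1$ otherwise. By (7),

$$u+o(u)=\sum_\alpha\omega_\alpha\,(e_\alpha-i_\alpha)\,(\nu_\alpha^2-\lambda_\alpha). \tag{A.3}$$

The sum runs over words with $\omega_\alpha\nu_\alpha\not\equiv0$. Here $e_\alpha$ is the exponent of $\nu_\alpha$, and $i_\alpha$ counts the inactive modes among $s_1,\dots,s_p$. Since $L$ is bounded on the curve, so is $\sum\omega_\alpha\nu_\alpha^2=\mathcal N$. Hence every $e_\alpha\ge0$.

For every $e>0$,

$$\sum_{e_\alpha\ge e}\omega_\alpha\,|e_\alpha-i_\alpha|\,\nu_\alpha^2=\mathcal O(u^{2e}). \tag{A.4}$$

To see this, choose $\epsilon>0$ with $(1+\epsilon)^2\rho_1<1$. For a small fixed $u_0$ and all $u\le u_0$,

$$\nu_\alpha(u)\le(1+\epsilon)^{p+1}\nu_\alpha(u_0)\,(u/u_0)^{e_\alpha}.$$

Also $|e_\alpha-i_\alpha|\le Cp$, and the sum of $\omega_\alpha\nu_\alpha(u_0)^2$ over words of degree $p$ is $c_p\mathcal N_p\le C\rho_1^p$. This proves (A.4).

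We now bound the right side of (A.3).

- Words with $i_\alpha\ge1$ have $\lambda_\alpha=0$. Those with $e_\alpha\le1$ contribute a nonpositive amount. The others contribute $\mathcal O(u^2)$, by (A.4).
- Words with $i_\alpha=0$ have $\lambda_\alpha\ge c^p\nu_\alpha$, by the definition of $\Omega$. Those with $e_\alpha=0$ contribute nothing. If there are others, their exponents have a least value $e_*>0$, since all exponents have a common denominator. They contribute at most $\mathcal O(u^{2e_*})-cu^{e_*}\le0$.

Thus $u+o(u)\le\mathcal O(u^2)$, a contradiction. ∎

**Lemma A.4.** *At a fixed point of (1) with $x,y,z\succeq0$, and with $y=I$ if $\kappa=0$, we have $\nu_\alpha=\lambda_\alpha\in\{0,1\}$ whenever $\omega_\alpha>0$.*

*Proof.* The difference $\nu_\alpha^2-\lambda_\alpha^2$ is a sum of nonnegative monomials, each containing some $z_s$. The equation $\sum_sz_s\,\partial L/\partial z_s=0$ forces all of them to vanish when $\omega_\alpha>0$.

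Now replace every positive $x_s$ and $y_s$ by its $\beta$th power. This leaves $y$ unchanged if $\kappa=0$, and the vanishing monomials remain zero. Differentiating (7) at $\beta=1$ gives

$$0=\sum_{\lambda_\alpha>0}\omega_\alpha\,\lambda_\alpha(\lambda_\alpha-1)\log\lambda_\alpha .$$

Every term is nonnegative, so every term vanishes. ∎

**Proof of theorem 1.** By lemmas A.2 and A.3, the orbit of (1) is bounded. A bounded orbit of an analytic gradient flow converges to a fixed point [18]. We mark values at this limit by a star. They satisfy $\sigma^*=0$ and $S^*=H^*x^*$.

*Step 1: $x_a^*y_a^*>0$ for every output mode $a$.* If $y_a^*>0$, then $S_a^*\ge y_a^*F_a>0$, so $x_a^*>0$. In that case lemma A.4, applied to the words $(a;a,s,s)$ in (8), also gives $z^*=0$.

Suppose instead that $y_a^*=0$, so that $\kappa>0$. Then (5) gives $k(r^*)_a=0$, and hence $x_a^*=0$. We claim that $H_a^*\,k(q^*)_a=0$. If $y^*$ vanishes on all output modes, then $H^*=0$. Otherwise $z^*=0$, as just shown, so $q^*\preceq Cr^*$. Then $((q^*)^{\circ p})_a\le C^p((r^*)^{\circ p})_a=0$ for all odd $p$, which proves the claim.

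Along the orbit,

$$\dot x_a\ge(1-\rho)\big[F_ay_a-(H_a^*+o(1))x_a\big],\qquad \dot y_a\ge\kappa\big[\tau_ax_a-(k(q^*)_a+o(1))y_a\big].$$

By the claim, there is $b>0$ with $(1-\rho^*)F_a>b\kappa\,k(q^*)_a$ and $b\kappa\tau_a>(1-\rho^*)H_a^*$. The positive quantity $x_a+by_a$ is then eventually increasing. It cannot tend to zero, a contradiction.

*Step 2: the limit.* By step 1, lemma A.4 and (8), we have $z^*=0$, $y_a^*x_a^*=1$, and $x_s^*\in\{0,1\}$ for all $s$. Hence $y_a^*=1$ and $W^*=V$. Also $q^*=r^*$, so $H^*=S^*$.

Suppose that an active mode $s$ has $x_s^*=0$. Then $H_s^*=S_s^*=H_s^*x_s^*=0$. For any output mode $a$ and large $t$,

$$S_s\operatorname{tr}\Pi_s=\langle S,\Pi_s\rangle\ge3c_3\,E_ar_ar_s\,\langle\Pi_a\circ\Pi_a\circ\Pi_s,\Pi_s\rangle\ge c\,x_s .$$

By (5), $\dot x_s\ge(c'-o(1))x_s>0$, again a contradiction. So $x^*$ is the orthogonal projection onto $\mathcal K^\perp$, which is (9).

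If there are distinct twins $i,j$, then $J_i^*=\chi_{ij}J_j^*$. Moreover some mode $s$ is inactive, so $2L^*\ge\omega_{(a;a,s,s)}>0$.

*Step 3: the rate.* It remains to show that the Hessian of $L$ at the teacher is positive definite. By (4),

$$2L=\sum_pc_p\Big|\sum_iw_i\otimes\hat J_i^{\otimes p}-\sum_nv_n\otimes\hat B_n^{\otimes p}\Big|^2 .$$

Along a null vector $(\Delta w,\Delta\hat J)$ of the Hessian, the first variation of each tensor vanishes. Since $T\succ0$, there are vectors $B^n$ with $B^n\cdot\hat B_m=\delta_{nm}$. For $p\ge3$, contract $p-1$ input slots with $B^n$. This gives

$$\Delta w_n\otimes\hat B_n+v_n\otimes\big[\Delta\hat J_n+(p-1)(B^n\cdot\Delta\hat J_n)\hat B_n\big]=0 .$$

Comparing $p=3$ and $p=5$ yields $B^n\cdot\Delta\hat J_n=0$. One more contraction with $B^n$ yields $\Delta w_n=0$, and then $\Delta\hat J_n=0$. ∎

**Proof of the corollary.** Step 3 did not use homogeneity. So in a neighbourhood of the teacher, $L$ is comparable to the squared distance $\operatorname{tr}(Q-2R+T)+|W-V|^2$, and (1) gives $\dot L\le-cL$. Both statements hold uniformly for nearby teachers. The term (2) is $\mathcal O(\eta L)$, and $L$ is smooth in $Q$. The full equations therefore give $\dot L\le-(c-C\eta)L$ in this neighbourhood. For small $\eta$, a small sublevel set of $L$ within it is invariant. By theorem 1 and continuous dependence on a bounded time interval, the perturbed solution enters that set. ∎

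## Appendix B. Proof of the plateau length

Here $\tau=I/2$ and $r=x/2$. Under either hypothesis of theorem 2, $y$ acts on the output modes as a scalar, which we again call $y$. For $X\in\mathcal A$, write $\bar X=X_{11}=\operatorname{tr}X/K$. Put $h=k'-1$ and $\tilde k(u)=k(u)-u$, so that $h(u)=u^2/2+\mathcal O(u^4)$.

We first remove $\sigma$ from (5). Let $\Gamma=e^{-Q_{11}/2}(1+Q_{11})^{-1/2}$. Since $Q_{11}=\rho/(1-\rho)$, equation (6) gives $\dot\Gamma/\Gamma=(1-\rho)(2-\rho)\sigma$. Put $x=\Gamma\tilde x$, $z=\Gamma\tilde z$ and $d\vartheta=(1-\rho)\,dt$. With a prime for $d/d\vartheta$,

$$\tilde x'=S/\Gamma-H\tilde x,\qquad\tilde z'=-H\tilde z,\qquad\tilde x(0)=0,\quad\tilde z(0)^2=eI. \tag{B.1}$$

The quantity $\tilde\rho=\operatorname{tr}(\tilde x^2/2+\tilde z^2)/K$ equals $Q_{11}e^{Q_{11}}$. Thus $\Gamma$ and $\rho=\Gamma^2\tilde\rho$ are smooth functions of $\tilde\rho$, with $\Gamma=1$ at $\tilde\rho=0$. Moreover,

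$$S=y\big[P/\delta+h(\bar x/2)I+S^\circ\big],\qquad H=y^2\big[P/\delta+h(\rho)I+H^\circ\big], \tag{B.2}$$

where $S^\circ$ and $H^\circ$ are the off-diagonal parts of $F\circ h(r)$ and $F\circ h(q)$.

Define $u$ by $u'=-2y^2h(\rho)u$ and $u(0)=e$. Put

$$m=\bar x+u^2,\qquad b=\frac{\operatorname{tr}[(I-P)\tilde x]}{K-O},\qquad\psi=\max_{a\text{ output}}\Big(\Big|\tilde x_a-\frac1{y\Gamma}\Big|+\tilde z_a^2\Big).$$

By hypothesis, we can choose $G$ with $G/\log(1/\delta)\to\infty$ and $(\mu+\delta)G\to0$. For fixed $C_0\ge20$, let $\mathcal I$ be the maximal initial interval on which

$$C_0^{-1}\le y\le C_0,\qquad\tilde x\preceq C_0I,\qquad\tilde z^2\preceq2uI,\qquad\int_0^\vartheta m\le G. \tag{B.3}$$

Constants may depend on $C_0$ but not on $K$ or $O$. The symbol $o(1)$ refers to the sequence of teachers and is uniform in time.

**Lemma B.1.** *The following hold on $\mathcal I$.*

*(a) $\psi=\mathcal O(\delta+e^{-c\vartheta/\delta})$ and $\int(\psi+\mu m)=o(1)$.*

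*(b) On output modes, $\tilde z_a^2\le(1+o(1))u$ and $\tilde x_a\le\sup_{[0,\vartheta]}(y\Gamma)^{-1}+o(1)$. On the other modes, $\tilde z_s^2=(1+o(1))u$ and $\tilde x_s=b+o(1)$.*

*(c) We have*

$$\bar x=(1-\delta)\Gamma b+\delta\big(y^{-1}+\mathcal O(\psi)\big),\qquad\tilde\rho=(1+o(1))u+\tfrac12b^2+o(b)+\mathcal O(\delta), \tag{B.4}$$

$$b'=y\,h(\bar x/2)/\Gamma-y^2h(\rho)\,b+\mathcal O(\mu)(\delta\bar x+mb), \tag{B.5}$$

$$y'=\frac{\kappa}{1-\rho}\big[\tilde k(\bar x/2)-y\tilde k(\rho)\big]+\mathcal O(\psi+\mu m), \tag{B.6}$$

$$2L/K=y^2\tilde k(\rho)-2y\tilde k(\bar x/2)+\tilde k(1/2)+\mathcal O(\psi+\mu). \tag{B.7}$$

*Proof.* By (B.3), $\rho$ is bounded away from 1 and $\Gamma$ from 0. Since $x\succeq0$,

$$\sum_lr_{il}^2\le C\bar x,\qquad\sum_lq_{il}^2\le Cm .$$

Bounding operator norms by row sums, we get

$$\|S^\circ\|\le C\mu\bar x,\qquad\|H^\circ\|\le C\mu m,\qquad h(\bar x/2)+h(\rho)\le Cm. \tag{B.8}$$

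For $X\in\mathcal A$, the number $\langle F,X\rangle/K$ is the average of $X_a$ over the output modes, counted with multiplicity. Use this for the linear part of $k$. For $\tilde k$, separate the diagonal entries from the others, which contribute $\mathcal O(\mu m)$. Then (4) gives (B.7), and the last line of (5) gives (B.6).

On an output mode, (B.1), (B.2) and (B.8) give

$$\tilde x_a'=-\frac{y^2}\delta\Big(\tilde x_a-\frac1{y\Gamma}\Big)+\mathcal O(m),\qquad(\tilde z_a^2)'=-\Big(\frac{2y^2}\delta+\mathcal O(m)\Big)\tilde z_a^2 .$$

The first equation implies the bound on $\tilde x_a$ in (b). On the other modes, both derivatives are $\mathcal O(m)$. Output modes make up a fraction $\delta$ of the spectrum, so $|\tilde\rho'|\le C(\psi+m)$. By (B.6), the same bound holds for $|y'|$. The upper right derivative of $\psi$ is therefore at most $-c\psi/\delta+Cm$. This gives the pointwise bound in (a), and $\int\psi\le C\delta(1+G)$. Since $\int\mu m\le\mu G$, part (a) follows.

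The remaining statements of (b) follow from (B.1) and (B.2), because $\int(\|S^\circ\|+\|H^\circ\|)=o(1)$ and the common damping $y^2h(\rho)$ is nonnegative. Taking traces and using $\tilde x\succeq0$ gives (B.4).

Finally, $\operatorname{tr}S^\circ=0$, so $|\operatorname{tr}[(I-P)S^\circ]|=|\operatorname{tr}PS^\circ|\le\delta K\|S^\circ\|$. Averaging (B.1) over the range of $I-P$ gives (B.5). ∎

**Proof of theorem 2.** We follow the orbit through three stages. In the first two, we take $C_0=20$.

*Stage 1: the plateau.* Fix a large $\Lambda$. Consider the initial part of $\mathcal I$ on which $b\le\Lambda\delta$ and $\vartheta\le9j^2/\delta$. There, $\bar x=\mathcal O_\Lambda(\delta)$ and $\tilde\rho=(1+o(1))u+\mathcal O_\Lambda(\delta)$. As long as $u\ge\delta^{3/4}$, we have $-u'\asymp u^3$, and hence $u^2\asymp1/(1+\vartheta)$. This keeps $u\ge c\sqrt\delta$. So throughout the stage,

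$$u^2\asymp\frac1{1+\vartheta},\qquad\tilde\rho=(1+o(1))u,\qquad\int m=\mathcal O(\log(1/\delta)). \tag{B.9}$$

The constants in the first relation do not depend on $\Lambda$.

By (B.6), $y\le1+o(1)$. For a lower bound, use $\tilde k(\rho)\le\rho h(\rho)/3$ and $\rho/(1-\rho)=Q_{11}\le\tilde\rho$. Up to terms whose absolute integral is $o(1)$,

$$(y^2)'\ge-\tfrac{2\kappa}3\,y^2h(\rho)\,\tilde\rho=\tfrac\kappa3(1+o(1))\,u' .$$

Hence $y^2\ge1-e/3-o(1)$, and so $y\ge0.3$. Also $Q_{11}\le1+o(1)$, which gives $(y\Gamma)^{-1}\le8$. By lemma B.1(b) and (B.9), all inequalities in (B.3) remain strict. Thus $\mathcal I$ does not end during this stage.

From (B.5), $b\le C_\Lambda\delta^2\vartheta$, so the stage lasts at least a constant multiple of $1/\delta$. For $\vartheta\ge\delta^{-1/2}$, equations (B.6) and (B.9) give $\Gamma=1+o(1)$ and $y=y_1+o(1)$, where $y_1=y(\delta^{-1/2})$. Then $(u^{-2})'=(2+o(1))y_1^2$, and consequently

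$$y^2h(\rho)=\frac{1+o(1)}{4\vartheta}\qquad\text{for }\vartheta\ge\delta^{-3/4}.$$

Put $X=y_1b/\delta$ and $\hat t=\delta\vartheta/8$. Then $0\le X\le C_\Lambda\hat t$. For $\vartheta\ge\delta^{-3/4}$, equations (B.4) and (B.5) become

$$\frac{dX}{d\hat t}=(1+X)^2-\frac X{4\hat t}+o(1). \tag{B.10}$$

Let $\Phi$ be the entire solution of $4\hat t\,\Phi''+\Phi'+\Phi=0$ with $\Phi(0)=1$, where primes now refer to $\hat t$. It is a constant multiple of $\hat t^{\,3/8}\,\mathrm J_{-3/4}(\sqrt{\hat t})$. The function $X_0=-\Phi'/\Phi-1$ solves (B.10) without the error term. It vanishes at $0$, is finite on $[0,j^2)$, and tends to $+\infty$ at $j^2$.

The singular term in (B.10) is contracting, so Gronwall's inequality applies from $\hat t=\delta^{1/4}/8$. It gives $X=X_0+o(1)$ on compact subsets of $[0,j^2)$, for as long as the stage lasts. The stage therefore ends with $b=\Lambda\delta$, at a time with

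$$|\hat t-j^2|\le\epsilon_\Lambda+o(1),\qquad\text{where }\epsilon_\Lambda\to0\text{ as }\Lambda\to\infty .$$

For $\vartheta\ge\delta^{-1/2}$ in this stage, we have $\rho=o(1)$. So $t=(1+o(1))\vartheta$ on the scale $1/\delta$. By (B.7),

$$\frac{\varepsilon_g}K=\frac{\tilde k(1/2)}\pi+o(1)=\frac16-\frac1{2\pi}+o(1).$$

As $\Lambda$ is arbitrary, this proves the case $\gamma<8j^2$.

*Stage 2: escape.* Fix a small $b_0>0$, and continue while $\Lambda\delta\le b\le b_0$. Now $u^2\le C\delta$, $\bar x\asymp b$, $m\le Cb$ and $h(\rho)\le C(\delta+b^2)$. These constants do not depend on $\Lambda$ or $b_0$. For $\Lambda$ large and $b_0$ small, (B.5) gives

$$b'\ge\big(c-C/\Lambda-Cb_0-o(1)\big)b^2\ge\tfrac c2b^2 .$$

So $b$ reaches $b_0$ within a time $C/(\Lambda\delta)$. Meanwhile $\int m$ grows by $\mathcal O(\log(1/\delta))$, and by (B.6), $y$ changes by at most $Cb_0^2+o(1)$. Thus $y\in[\frac14,2]$, and (B.3) remains strict.

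*Stage 3: specialization.* From now on, $u$ and $\psi$ are $o(1)$. By (B.4), $\bar x=\Gamma b+o(1)$ and $\tilde\rho=b^2/2+o(1)$. Equations (B.5) and (B.6) therefore form a closed planar system, up to errors with integral $o(1)$ on bounded intervals. In the time $t$ and the scalar variable $x=\Gamma b\in(0,\sqrt2)$, that system is

$$\dot x=-2(1-x^2/2)^3\,\partial_x\mathcal L,\qquad\dot y=-\kappa\,\partial_y\mathcal L,\qquad\mathcal L=\frac12\sum_{p\ge3}c_p2^{-p}(yx^p-1)^2 .$$

By (B.7), $L/K=\mathcal L+o(1)$. Define

$$\Psi=\int_1^x\frac{\zeta\log\zeta}{2(1-\zeta^2/2)^3}\,d\zeta+\frac1\kappa\int_1^y\zeta\log\zeta\,d\zeta ,$$

omitting the second term when $\kappa=0$, in which case $y=1$. With $\lambda_p=yx^p$,

$$\dot\Psi=-\sum_{p\ge3}c_p2^{-p}\lambda_p(\lambda_p-1)\log\lambda_p\le0 .$$

Hence $y$ stays bounded and $x$ stays away from $\sqrt2$. Initially $0<\lambda_p<1$ for all $p\ge3$, so $\mathcal L$ starts, and stays, strictly below its constant value on the two axes. The planar orbit thus remains in a compact subset of $(0,\sqrt2)\times(0,\infty)$. By LaSalle's principle, it converges to the only point with $\lambda_3=\lambda_5=1$, namely $(1,1)$.

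Every subsequence of teachers has a further subsequence along which the starting points of this stage converge. Enlarge $C_0$ so that the values of $y$, $1/y$, $b$ and $(y\Gamma)^{-1}$ on the limiting planar orbit are all below $C_0/2$. Lemma B.1 and Gronwall's inequality then apply on every bounded time interval. Given $\epsilon>0$, we obtain $L/K\le\epsilon+o(1)$ after a bounded additional time.

The three stages together last at most $\big(8j^2+8\epsilon_\Lambda+C/\Lambda+o(1)\big)/\delta$. If $\gamma>8j^2$, this is less than $\gamma/\delta$ for large $\Lambda$. Since $L$ is nonincreasing, the proof is complete. ∎
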